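# Temporal definability of conformal flatness in higher-dimensional spacetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the basic temporal language can express the vanishing of Weyl curvature. For each $n\ge4$ we give a formula that is valid on a strongly causal $n$-dimensional spacetime, with irreflexive lightspeed-or-slower accessibility, if and only if the spacetime is conformally flat. Thus a temporal law of Minkowski spacetime fails in every such spacetime whose Weyl tensor is somewhere nonzero. As an auxiliary result, we show that on these frames a formula can force a propositional variable to name, locally, a single event. The proof combines this with a configuration of $2n$ events that cannot occur in Minkowski spacetime, but occurs arbitrarily near any point of nonzero Weyl curvature.

## 1 Introduction

Work on the temporal logic of spacetime has concentrated on special relativity, where there is no gravity. A curved spacetime also has a causal order, and so it also has a temporal logic. It is natural to ask whether the logic notices the difference. Is there a law of past and future that holds in Minkowski spacetime and is broken by a gravitational field?

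A *spacetime* is a connected, time-oriented, smooth Lorentzian manifold $(M,g)$, with signature $(+,-,\dots,-)$. We write $x<y$ if a nonconstant future-directed causal curve runs from $x$ to $y$, and $x\prec y$ if a timelike one does. Our frames are the structures $(M,<)$, so accessibility is *lightspeed-or-slower*. We assume that $M$ is strongly causal (see Section 2), which makes $<$ irreflexive. For $n$-dimensional Minkowski spacetime we obtain the frame $(\mathbb R^n,<)$ of [8], where

$$(\bar x,t)<(\bar y,t')\iff t<t'\ \text{ and }\ \sum_i(x_i-y_i)^2\le(t'-t)^2 .$$

The language is that of Prior [14]. It has propositional variables, the Boolean connectives, and operators $\mathbf F$ and $\mathbf P$ interpreted by $<$ and its converse. Their duals are $\mathbf G$ and $\mathbf H$. A formula is *valid* on a frame if it is true at every point under every valuation.

Formulas without $\mathbf P$ are known to see little of the geometry. The modal logic of Minkowski spacetime is $\mathbf{S4.2}$ for $\le$ [5] and $\mathbf{OI.2}$ for $\prec$ [15], in every dimension. Suzuki [16] has shown that even infinite sets of premises, in countably many variables, do not separate the dimensions for these relations. For $<$, a modal formula separates $\mathbb R^2$ from $\mathbb R^3$ [5]. Lewis and van der Schaaf [10] study causal modalities on general spacetimes.

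With both tenses, the logic of $(\mathbb R^2,<)$ is PSPACE-complete [9] and has been axiomatised [7]. Hirsch and McLean [8] proved EXPTIME-hardness in higher dimensions, and asked whether a temporal formula can tell $(\mathbb R^3,<)$ from $(\mathbb R^4,<)$.

Multiplying $g$ by a positive function does not change $<$. The most we can hope to express is therefore *conformal flatness*: that every point has a neighbourhood on which $g$ is a positive multiple of a flat metric. For $n\ge4$ this is equivalent to the vanishing of the Weyl tensor [4]. In dimensions above two, the frame itself determines the metric up to such a factor [6, 11]. Those theorems concern isomorphisms of frames, however, and a temporal formula cannot even refer directly to a point.

In this paper we show that a single formula suffices. For each $n\ge4$, there is a formula valid on exactly the conformally flat members of the class of strongly causal $n$-dimensional spacetimes. We know of no earlier result connecting temporal validity with curvature. We treat only the relation $<$, and not its reflexive or slower-than-light variants.

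Section 2 collects the causality theory we need. In Section 3 we show how to name events, and translate finite configurations of events into formulas (Theorem 3.1). In Section 4 we apply this to a configuration that detects Weyl curvature (Theorem 4.4). Section 5 gives some open problems.

## 2 The causal order of a spacetime

The facts (C1)–(C3) below are standard; see [12, 13].

*Causal curves.* We write $I^+(S)$ and $J^+(S)$ for the sets of points lying $\prec$-above and $\le$-above some point of $S$, and define $I^-$ and $J^-$ dually. We write $x\lhd y$ if $x<y$ but $x\not\prec y$. We write $x\parallel y$ if neither $x\le y$ nor $y\le x$. Causal curves are piecewise smooth and future-directed.

- **(C1)** The relation $\prec$ is open in $M\times M$. If $x\prec y\le z$ or $x\le y\prec z$, then $x\prec z$.
- **(C2)** If $x\lhd y$, then every causal curve from $x$ to $y$ is, up to parametrisation, a null geodesic. In particular it has no corner.

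By (C1), if $x\in\overline{J^+(S)}$ and $x\prec y$ then $y\in I^+(S)$. It follows that $\overline{J^+(S)}$ is upward closed under $\le$.

*Small neighbourhoods.* A set is *causally convex* if it contains $z$ whenever it contains $x,y$ with $x\le z\le y$. A spacetime is *strongly causal* if every point has arbitrarily small causally convex open neighbourhoods. It is *globally hyperbolic* if, in addition, all sets $J^+(x)\cap J^-(y)$ are compact; then $\le$ is closed. Call an open set *tame* if it is causally convex, globally hyperbolic, and contained in a convex normal neighbourhood.

- **(C3)** Every point of a strongly causal spacetime has arbitrarily small tame neighbourhoods. For $x,y$ in a tame set, $x<y$ if and only if $\exp_x^{-1}y$ is future causal, and $x\prec y$ if and only if it is future timelike.

*The world function.* On a tame set, define the smooth function $\sigma(x,y)=g(\exp_x^{-1}y,\exp_x^{-1}y)$. Then $x\parallel y$ exactly when $\sigma(x,y)<0$, and the two points are related by $\prec$, in one order or the other, exactly when $\sigma(x,y)>0$. Whenever we use this, the order will be clear by continuity.

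In normal coordinates at $o$ we identify nearby points with vectors of $T_oM$. We write $\langle\cdot,\cdot\rangle$ for $g_o$, and $|\cdot|$ for an auxiliary Euclidean norm. Near $o$,

$$\sigma(x,y)=\langle x-y,x-y\rangle+O(|x|^2|y|^2).\tag{1}$$

Indeed, by the Gauss lemma the error term and its first derivatives vanish when $x=0$ and when $y=0$. We also use the standard expansion (see, for example, [2])

$$\sigma(x,y)=\langle x-y,x-y\rangle-\tfrac13R(x,y,x,y)+O\big((|x|+|y|)^5\big),\tag{2}$$

where $R$ is the curvature tensor at $o$, with the appropriate sign convention.

*Two lemmas.* From now on $M$ is strongly causal. We also use the time duals of the following statements.

**Lemma 2.1.** *If $z\in\overline{J^+(S)}\setminus\overline S$, then there are points $z^-<z$ in $\overline{J^+(S)}$ arbitrarily near $z$.*

*Proof.* Let $K$ be a compact neighbourhood of $z$ that misses $S$ and lies in a tame set. Take $z_m\to z$ in $J^+(S)$. For large $m$, a causal curve from $S$ to $z_m$ meets $\partial K$ at some $w_m\le z_m$. A subsequence of the $w_m$ converges to a point $z^-\in\partial K$. This point lies in $\overline{J^+(S)}$, and $z^-<z$ because $\le$ is closed on the tame set. ∎

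**Lemma 2.2.** *Suppose $o$ is joined to $y_1$ and to $y_2$ by causal curves that are not null geodesics with a common initial direction. (This is automatic if $o<y_1$, $o<y_2$ and $y_1\parallel y_2$.) Let $O=I^-(y_1)\cup I^-(y_2)$. Then:*

1. *every point $x<o$ lies in $O$;*
2. *every open neighbourhood $V$ of $o$ contains a neighbourhood $V'$ of $o$ with $J^-(V')\subseteq V\cup O$.*

*Proof.* A causal curve from $x$ to $o$ cannot form a null geodesic with both of the given curves. So (1) follows from (C2).

For (2), let $S=M\setminus(V\cup O)$. As $O$ is open and downward closed, it misses $\overline{J^+(S)}$. By (1) and Lemma 2.1, $o\notin\overline{J^+(S)}$. Take $V'=V\setminus\overline{J^+(S)}$. ∎

## 3 Reduction from finite configurations

A *configuration* $\Pi$ consists of a nonempty finite set of symbols, together with requirements of the forms $c\prec c'$, $c\lhd c'$ and $c\parallel c'$. An *instance* of $\Pi$ is an assignment of points to the symbols that meets the requirements.

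**Theorem 3.1.** *Given $n\ge3$ and a configuration $\Pi$, one can compute a temporal formula $\phi_\Pi$ such that the following hold for every strongly causal spacetime $M$ of dimension $n$.*

*(a) If $\phi_\Pi$ is satisfiable in $(M,<)$, then some point of $M$ has an instance of $\Pi$ in each of its neighbourhoods.*

*(b) If $M$ has a nonempty open subset, all of whose nonempty open subsets contain an instance of $\Pi$, then $\phi_\Pi$ is satisfiable in $(M,<)$.*

The main task is to make a variable $p$ behave as a name. We do this in two steps. First we pass $n$ light rays through each $p$-point and force their directions to be linearly independent, which makes the $p$-points isolated. Then we forbid light cones from different $p$-points to collide.

Hirsch [7] has a formula for isolated points in $(\mathbb R^2,<)$. The second step is in the spirit of the classical Bunt–Motzkin argument about sets with unique nearest points.

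Along with $p$ we use variables $u_1,\dots,u_n$ and $v_1,\dots,v_n$, which will mark the past and future ends of the rays. Define

$$\begin{aligned}
\gamma_j&:=\bigwedge_{i\le j}(\neg\mathbf Pu_i\wedge\neg\mathbf Fv_i),\\
\eta_i&:=v_i\wedge\mathbf{PG}(\mathbf Fv_i\to\neg\mathbf Pu_i)\wedge\mathbf H(\mathbf Pp\to\mathbf P\gamma_{i-1}),\\
\iota&:=\mathbf P\big(\mathbf P(\mathbf Pp\wedge\mathbf F\eta_1)\wedge\mathbf P(\mathbf Pp\wedge\mathbf F\eta_2)\big),
\end{aligned}$$

where the last conjunct of $\eta_1$ is omitted. The formula $\iota$ will mean "a $p$-point lies in the slower-than-light past". Let $\mathit{event}(p)$ be the conjunction of the following conditions.

**I.** Each $p$-point lies on $n$ marked rays:
$$\mathbf H\Big(p\to\bigwedge_{i\le n}(\mathbf Pu_i\wedge\mathbf F\eta_i)\Big).$$

**II.** Light leaving the $p$-points can always continue on the boundary of their future:
$$\mathbf H(\mathbf Pp\wedge\neg\iota\to\mathbf F\neg\iota).$$

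**III.** There is a $p$-point in the slower-than-light past:
$$\iota.$$

Suppose $y\models\eta_i$. By the first two conjuncts there is $w<y$ such that every point strictly between $w$ and $y$ fails $\mathbf Pu_i$. Such points come arbitrarily near $y$. So by (C1),

$$\text{there are no }x\prec y\text{ with }x\models u_i\text{ and }y\models\eta_i.\tag{3}$$

**Lemma 3.2.** *Let $M$ be strongly causal, of any dimension, and let I hold at $r$. Let $a<r$ be a $p$-point, and choose $x_i<a<y_i$ with $x_i\models u_i$ and $y_i\models\eta_i$.*

1. *There is a future null vector $k_i$ at $a$ such that every causal curve from $x_i$ to $a$, and every causal curve from $a$ to an $\eta_i$-point, is a null geodesic with direction $k_i$ at $a$.*
2. *No $p$-point below $r$ lies in $I^+(x_i)\cup I^-(y_i)$.*
3. *The vectors $k_1,\dots,k_n$ are linearly independent.*
4. *If $\dim M=n$ and $a\prec r$, then $a$ is isolated among the $p$-points.*

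*Proof.* For (1), join a curve of the first kind to a curve of the second kind, and apply (3) and (C2). For (2), every $p$-point below $r$ lies above a $u_i$-point and below an $\eta_i$-point. So a counterexample would contradict (3), by (C1).

For the rest, use normal coordinates at $a$. Fix a small $s>0$, so that $x_i<-sk_i$ and $sk_i<y_i$. By (1) of Section 2,

$$\sigma(q,\pm sk_i)=\mp2s\langle k_i,q\rangle+O(|q|^2).$$

If $q$ is near $a$ and outside $I^+(x_i)\cup I^-(y_i)$, both of these numbers are nonpositive. Hence

$$\langle k_i,q\rangle=O(|q|^2)\qquad\text{for }q\notin I^+(x_i)\cup I^-(y_i)\text{ near }a.\tag{4}$$

For (3), suppose that $k_1,\dots,k_j$ are independent and $k_{j+1}$ lies in their span. For small $t>0$, the point $tk_{j+1}$ lies strictly between $a$ and $y_{j+1}$. By the last conjunct of $\eta_{j+1}$, there is a point $q_t<tk_{j+1}$ satisfying $\gamma_j$.

If $j=1$, then $q_t<tk_2<y_1$, contrary to $\gamma_1$.

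If $j\ge2$, then $q_t\to a$ as $t\to0$, by Lemma 2.2(2). Also $q_t\neq a$, since $a\models\mathbf Fv_1$. Estimate (4) applies to $q_t$ for each $i\le j$, so $\langle k_{j+1},q_t\rangle=O(|q_t|^2)$. Moreover every limit of $q_t/|q_t|$ is orthogonal to $k_1$ and $k_2$, and is therefore spacelike. So $\langle q_t,q_t\rangle\le-c|q_t|^2$ for some $c>0$ and all small $t$. The expansion (1) now gives

$$\sigma(q_t,tk_{j+1})\le-c|q_t|^2+O(t|q_t|^2)<0$$

for small $t$. This contradicts $q_t<tk_{j+1}$.

For (4), every $p$-point $q$ near $a$ is below $r$. By part (2), it satisfies estimate (4) for all $i$. As the $k_i$ form a basis, $|q|=O(|q|^2)$. So $q=a$ if $q$ is near enough to $a$. ∎

By part (3) and the dual of Lemma 2.2(1), every point strictly above $a$ lies in the open set $I^+(x_1)\cup I^+(x_2)$. By part (2), this set contains no $p$-point below $r$. In particular, distinct $p$-points below $r$ are incomparable.

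**Lemma 3.3.** *If I holds at $r$ and $z\le r$, then $z\models\iota$ if and only if $a\prec z$ for some $p$-point $a$.*

*Proof.* Suppose $a\prec z$, and choose $z'$ with $a\prec z'\prec z$. For $i=1,2$, the points just after $a$ on its $i$th ray satisfy $\mathbf Pp\wedge\mathbf F\eta_i$ and lie below $z'$. So $z\models\iota$.

Conversely, suppose $z\models\iota$. Then there are $a_i<w_i<z'<z$, for $i=1,2$, with $a_i\models p$ and $w_i\models\mathbf F\eta_i$. Join these points by causal curves, using the same curve from $z'$ to $z$ in both cases.

If neither $a_i\prec z$, both curves are null geodesics. They share a final segment, so one is a final part of the other. Then $a_1$ and $a_2$ are comparable, hence equal, and the two geodesics coincide. By Lemma 3.2(1), their initial direction is both $k_1$ and $k_2$. This contradicts Lemma 3.2(3). ∎

We can now show that $p$ names a single event.

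**Proposition 3.4.** *Let $M$ be strongly causal of dimension $n$, and suppose $r\models\mathit{event}(p)$. Then $I^-(r)$ contains a $p$-point. If $V\ni r$ is a causally convex, globally hyperbolic open set, then $V\cap I^-(r)$ contains at most one $p$-point.*

In particular, if $M$ is globally hyperbolic then $I^-(r)$ contains exactly one $p$-point.

*Proof.* Existence follows from III and Lemma 3.3.

Suppose $a\ne a'$ are $p$-points in $V\cap I^-(r)$, and choose $r'$ with $a,a'\prec r'\prec r$. Let $S$ be the set of $p$-points in $I^-(r)$ other than $a$, and put

$$A=\overline{J^+(S)},\qquad Z=J^+(a)\cap J^-(r').$$

The set $A\cap Z$ contains $r'$ and is a compact subset of $V$, where $\le$ is closed. So it has a $\le$-minimal element $z$.

Choose $x_i,y_i$ for $a$ as in Lemma 3.2. The set $S$ misses a neighbourhood of $a$, and it misses $I^-(y_1)\cup I^-(y_2)$. So $a\notin A$, by Lemma 2.2(2), and hence $a<z$.

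It follows that $z$ lies in the open set $I^+(x_1)\cup I^+(x_2)$, which misses $S$. By Lemma 2.1 there are points $z^-<z$ in $A$ arbitrarily near $z$. By minimality, none of them lies in $J^+(a)$. Therefore $a\not\prec z$.

Also $z\notin I^+(S)$. Otherwise the points just before $z$ on a causal curve from $a$ would lie in $A\cap Z$. Thus no $p$-point is $\prec z$, and Lemma 3.3 gives $z\models\mathbf Pp\wedge\neg\iota$.

By II there is $z^+>z$ with $z^+\models\neg\iota$. Since $\neg\iota$ is inherited downwards, we may take $z^+$ so near $z$ that $z^+\prec r$. By Lemma 3.3, no $p$-point is $\prec z^+$. So $a\not\prec z^+$. Since $z^-\in A$, also $z^-\not\prec z^+$.

Fix a causal curve from $z$ to $z^+$. By (C2), it is a null geodesic whose backward continuation contains both $a$ and $z^-$. So $a$ and $z^-$ are comparable. We have already excluded $a\le z^-$. But $z^-<a$ would put $a$ in the upward closed set $A$. This is a contradiction. ∎

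Conversely, any event can be named. Call two sets *unrelated* if $x\parallel y$ for all $x$ in one and $y$ in the other.

**Lemma 3.5.** *Let $M$ be strongly causal of dimension $n\ge3$. Take a family of pairwise unrelated tame sets, and choose one point in each. There is a valuation making $p$ true exactly at the chosen points, with the following properties. Condition I holds everywhere. If $a$ is the point chosen in $V$, then $\mathit{event}(p)$ holds at every $r\in V$ with $a\prec r$.*

*Proof.* We describe the valuation in one set $V$ of the family, using normal coordinates at its chosen point $a$. Points marked in the other sets are incomparable with all points of $V$, and so do not affect the verification.

Take a basis $k_1,\dots,k_n$ of future null vectors. For each $j<n$, choose a spacelike vector $e_j$ with

$$\langle k_i,e_j\rangle=0\quad(i\le j),\qquad\langle k_{j+1},e_j\rangle<0.$$

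For $j\geq 2$ any solution is spacelike. For $j=1$ we need only avoid the line through $k_1$, which is possible as $n\ge3$.

By the expansion (1), for $i\le j$ we have

$$\sigma(\varepsilon e_j,\pm sk_i)=\varepsilon^2\langle e_j,e_j\rangle+O(\varepsilon^2s^2).$$

Fix $s>0$ so small that these numbers are negative for all small $\varepsilon>0$, and that the points $x_i=-sk_i$ and $y_i=sk_i$ lie in $V$. Within $V$, make $u_i$ true only at $x_i$, and $v_i$ true only at $y_i$. Then $\varepsilon e_j\models\gamma_j$ for all small $\varepsilon>0$.

We check that $y_i\models\eta_i$. For the second conjunct, take $w\lhd y_i$ in $V$ on a null geodesic other than the one through $x_i$. The points strictly between $w$ and $y_i$ lie on this other geodesic. None is above $x_i$, by (C2), because $x_i\lhd y_i$.

For the third conjunct, the points strictly between $a$ and $y_{j+1}$ are the points $tk_{j+1}$ with $0<t<s$. For each such $t$,

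$$\sigma(\varepsilon e_j,tk_{j+1})=-2\varepsilon t\langle k_{j+1},e_j\rangle+O(\varepsilon^2)$$

is positive for small $\varepsilon$. So $tk_{j+1}\models\mathbf P\gamma_j$.

Thus I holds everywhere, and Lemma 3.3 applies at every point. This gives III at $r$. For II, suppose $z<r$ satisfies $\mathbf Pp\wedge\neg\iota$. Then $z\in V$ and $a\lhd z$. Prolonging the geodesic from $a$ to $z$ a little within $V$ gives a later point satisfying $\neg\iota$. ∎

We now define $\phi_\Pi$. For each symbol $c$ of $\Pi$, take a variable $p_c$ with its own auxiliary variables, and write $\iota_c$ for its copy of $\iota$. Take three further variables $h,f_1,f_2$. Let $\psi$ be the conjunction of the following conditions.

**IV.** Each symbol $c$ names an event that is not below the points marked $f_1$ and $f_2$:
$$\mathit{event}(p_c)\wedge\mathbf H(p_c\to\neg\mathbf Ff_1\wedge\neg\mathbf Ff_2).$$

**V.** The requirements of $\Pi$ are met:
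$$\begin{aligned}
&\mathbf H(p_{c'}\to\iota_c)&&\text{for }c\prec c',\\
&\mathbf H(p_{c'}\to\mathbf Pp_c\wedge\neg\iota_c)&&\text{for }c\lhd c',\\
&\mathbf H(p_{c'}\to\neg p_c\wedge\neg\mathbf Pp_c)\wedge\mathbf H(p_c\to\neg\mathbf Pp_{c'})&&\text{for }c\parallel c'.
\end{aligned}$$

Finally, to make instances accumulate at the point of evaluation, put

$$\phi_\Pi:=h\wedge\mathbf Ff_1\wedge\mathbf F(f_2\wedge\neg f_1\wedge\neg\mathbf Ff_1\wedge\neg\mathbf Pf_1)\wedge\mathbf{FH}(\mathbf Ph\to\mathbf P\psi).$$

*Proof of Theorem 3.1.*

*A satisfying valuation yields small instances.* Suppose $o\models\phi_\Pi$. There are $y_1,y_2>o$ with $y_i\models f_i$ and $y_1\parallel y_2$. There is also $y_3>o$ such that all points strictly between $o$ and $y_3$ satisfy $\mathbf P\psi$.

Let $V$ be any tame neighbourhood of $o$, and let $V'$ be as in Lemma 2.2(2). Choose $z\in V'$ strictly between $o$ and $y_3$, and choose $r<z$ with $r\models\psi$. By IV, every $p_c$-point below $r$ is outside $I^-(y_1)\cup I^-(y_2)$, and so lies in $V$. There is at least one such point, so $r\in V$ by causal convexity.

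By Proposition 3.4, each $p_c$ holds at exactly one point of $I^-(r)$. By V and Lemma 3.3, these points form an instance of $\Pi$ in $V$.

*Small instances yield a satisfying valuation.* Choose a point $o$ in the given open set, and a tame neighbourhood $V$ of $o$ inside that set. Use normal coordinates at $o$. Take independent future null vectors $k_1,k_2,k_3$, and a vector $e$ with

$$\langle k_1,e\rangle>0,\qquad\langle k_2,e\rangle>0,\qquad\langle k_3,e\rangle<0.$$

These signs force $e$ to be spacelike. Let $y_i=sk_i$, with $s>0$ so small that the $y_i$ lie in $V$ and $y_1\parallel y_2$.

By the expansion (1), we can choose $\varepsilon_m\downarrow0$ such that the points $q_m=\varepsilon_me$ lie in $V$, are outside $J^-(y_1)\cup J^-(y_2)$, and satisfy $q_m\prec y_3/(m+1)$ for $m\geq 1$. The points $o,q_1,q_2,\dots$ lie on a spacelike geodesic, so they are pairwise incomparable.

Choose successively tame neighbourhoods $V_m$ of $q_m$, with compact closures in $V$, such that:

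- $V_m$ lies in $I^-(y_3/(m+1))$ and misses $J^-(y_1)\cup J^-(y_2)$;
- $\overline{V_m}$ is unrelated to $\overline{V_1},\dots,\overline{V_{m-1}}$ and to the compact set $\{o,q_{m+1},q_{m+2},\dots\}$.

This is possible because $\le$ is closed on $V$.

Pick $r_m\in V_m$, and an instance of $\Pi$ in the nonempty open set $V_m\cap I^-(r_m)$. For each symbol $c$, apply Lemma 3.5 to the points assigned to $c$. Make $h,f_1,f_2$ true only at $o,y_1,y_2$ respectively. By Lemmas 3.5 and 3.3, each $r_m$ satisfies $\psi$. Every point strictly between $o$ and $y_3$ is above some $r_m$. Hence $o\models\phi_\Pi$. ∎

## 4 Flat and curved spacetime frames

Fix $n\ge4$. Let $\Pi_n$ be the configuration with symbols $a_1,\dots,a_n,b_1,\dots,b_n$ and the following requirements:

- $a_i\parallel a_j$ and $b_i\parallel b_j$, for $1\le i<j\le3$;
- $a_i\lhd b_j$, whenever $i\le3$ or $j<i$;
- $a_i\prec b_i$, for $4\le i\le n$.

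For $n=4$ there are four emissions and four receptions. Fifteen of the sixteen pairs are connected at exactly the speed of light, and the last is connected at less than the speed of light.

**Lemma 4.1.** *There is no instance of $\Pi_n$ in $n$-dimensional Minkowski spacetime.*

*Proof.* We use the classical lift of Lie sphere geometry [3]. On $\mathbb R^n\times\mathbb R\times\mathbb R$, take the nondegenerate form

$$[(x,\lambda,\mu),(y,\lambda',\mu')]=\lambda\mu'+\mu\lambda'-2\langle x,y\rangle.$$

Put $\hat x=(x,1,\langle x,x\rangle)$, so that $[\hat x,\hat y]=\langle x-y,x-y\rangle$.

Suppose we have an instance. The Gram matrix of $\hat a_1,\hat a_2,\hat a_3$ has zero diagonal and nonzero off-diagonal entries. So it is nonsingular, and these three vectors are independent. The same holds for $\hat b_1,\hat b_2,\hat b_3$.

For $i\ge4$, the vector $\hat a_i$ is orthogonal to $\hat b_1,\dots,\hat b_{i-1}$ but not to $\hat b_i$. Hence $\hat b_1,\dots,\hat b_n$ are independent. But all $n$ of them lie in the orthogonal complement of $\hat a_1,\hat a_2,\hat a_3$, which has dimension $n-1$. ∎

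The next lemma is a form of a standard fact about curvature on degenerate planes; compare [13, Chapter 8].

**Lemma 4.2.** *If the Weyl tensor $W$ is nonzero at $o$, then there are a future null vector $k$ and orthonormal spacelike vectors $e_1,e_2$, orthogonal to $k$, with $R(e_1,k,e_2,k)<0$.*

*Proof.* Changing the sign of $e_2$ changes the sign of this number. So suppose that it is always zero.

For such triples $R$ and $W$ agree, since each term of $R-W$ contains an inner product that vanishes. Thus the symmetric form $W(\cdot,k,\cdot,k)$, on the definite space $k^\perp/\mathbb Rk$, is diagonal in every orthonormal basis. It is therefore a multiple of the metric. As $W$ is trace-free, the form is zero.

Now fix a spacelike vector $e$. We have just shown that the quadratic form $x\mapsto W(e,x,e,x)$ vanishes on the null cone of the Lorentzian space $e^\perp$. So it is a multiple of the metric there, and again it is zero because $W$ is trace-free.

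Hence the polynomial $W(e,x,e,x)$ vanishes for all spacelike $e$ and all $x$, and so vanishes identically. By the symmetries of a curvature tensor, $W=0$ at $o$. ∎

To find instances in a curved spacetime, we begin with a flat arrangement that just fails to be one, and measure how curvature moves it. The arrangement comes from the focal parabolas of a Dupin cyclide [3]. The weighted sum in the proof is a stress on a complete bipartite framework, as in Bolker and Roth [1].

**Lemma 4.3.** *If $M$ is strongly causal of dimension $n$ and its Weyl tensor is nonzero at $o$, then every neighbourhood of $o$ contains an instance of $\Pi_n$.*

*Proof.* Take $k,e_1,e_2$ as in Lemma 4.2. Extend them to a basis $k,l,e_1,\dots,e_{n-2}$ of $T_oM$, where $l$ is future null, $\langle k,l\rangle=\frac12$, and the $e_i$ are orthonormal and orthogonal to $k$ and $l$. Write $\sigma_0(x,y)=\langle x-y,x-y\rangle$.

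For $y,w$ in the span of the $e_i$, let $y\cdot w=-\langle y,w\rangle$, and put

$$\alpha(y)=y-(y\cdot y)k,\qquad\beta(w)=l+w+(w\cdot w)k.$$

Direct calculation gives

$$\sigma_0(\alpha(y),\beta(w))=2\,y\cdot w .$$

When $\beta(w)-\alpha(y)$ is causal it is future-directed, since its product with $k$ is $\frac12$. Distinct values of $\alpha$ are spacelike separated, and so are distinct values of $\beta$.

Let $N=\{1,2,3,n\}$ and $(s_1,s_2,s_3,s_n)=(0,1,2,3)$. Define

$$\begin{aligned}
a_i^0&=\alpha(s_ie_1),&b_i^0&=\beta(s_ie_2)&&(i\in N),\\
a_i^0&=\alpha(e_{i-1}),&b_i^0&=\beta(e_{i-1})&&(4\le i<n).
\end{aligned}$$

In the flat space $T_oM$, these points meet every requirement of $\Pi_n$ except $a_n\prec b_n$. Instead, $a_n^0\lhd b_n^0$.

Now use normal coordinates on a tame neighbourhood of $o$. By (2), the rescaled world function

$$\sigma_\varepsilon(x,y):=\varepsilon^{-2}\sigma(\varepsilon x,\varepsilon y)=\sigma_0(x,y)-\tfrac{\varepsilon^2}{3}R(x,y,x,y)+O(\varepsilon^3)\tag{5}$$

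extends smoothly to $\varepsilon=0$, with the estimate uniform on bounded sets. We will move the points by $O(\varepsilon^2)$ so that $\sigma_\varepsilon(a_i,b_j)=0$ whenever $\Pi_n$ requires $a_i\lhd b_j$.

Keep $b_j=b_j^0$ for $j<n$, and write $b_j^0=\beta(w_j)$. For each $i$, the vectors $b_j^0-a_i^0$ with $j<n$ are independent. Indeed, a linear relation with coefficients $\mu_j$ gives

$$\sum\mu_j=0,\qquad\sum\mu_jw_j=0,\qquad\sum\mu_j\,w_j\cdot w_j=0.$$

These force $\mu_j=0$ for $j\ge4$, and then $\mu_1=\mu_2=\mu_3=0$ by the Vandermonde determinant.

So the required equations $\sigma_\varepsilon(a_i,b_j)=0$ with $j<n$ have independent differentials in $a_i$ at $\varepsilon=0$. Since (5) has no term linear in $\varepsilon$, the implicit function theorem gives solutions $a_i=a_i^0+O(\varepsilon^2)$. In the same way, the three vectors $b_n^0-a_i^0$ with $i\le3$ are independent. So there is $b_n=b_n^0+O(\varepsilon^2)$ with $\sigma_\varepsilon(a_i,b_n)=0$ for $i\le3$.

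For small $\varepsilon>0$, the points $\varepsilon a_i$ and $\varepsilon b_j$ meet all the $\lhd$ requirements. By continuity they also meet all the others, except possibly $a_n\prec b_n$. It remains to find the sign of $\sigma_\varepsilon(a_n,b_n)$.

Let $(\lambda_1,\lambda_2,\lambda_3,\lambda_n)=(-1,3,-3,1)$. Then $\sum_{i\in N}\lambda_is_i^d$ is $0$ for $d=0,1,2$, and is $6$ for $d=3$. Fifteen of the sixteen numbers $\sigma_\varepsilon(a_i,b_j)$ with $i,j\in N$ are zero, so

$$\sigma_\varepsilon(a_n,b_n)=\sum_{i,j\in N}\lambda_i\lambda_j\,\sigma_\varepsilon(a_i,b_j).\tag{6}$$

We evaluate the right-hand side using (5).

For the flat term, use the lift from Lemma 4.1. The lifts of $\alpha(se_1)$ and $\beta(se_2)$ are polynomials of degree at most two in $s$. So $\sum\lambda_i\hat a_i^0=0$ and $\sum\lambda_j\hat b_j^0=0$. Therefore

$$\sum_{i,j\in N}\lambda_i\lambda_j\,\sigma_0(a_i,b_j)=\Big[\sum_{i\in N}\lambda_i\hat a_i,\ \sum_{j\in N}\lambda_j\hat b_j\Big]=O(\varepsilon^4).$$

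In the curvature term we may replace $a_i,b_j$ by $a_i^0,b_j^0$, at a further cost of $O(\varepsilon^4)$. We must then sum the polynomial

$$R\big(se_1-s^2k,\ l+te_2+t^2k,\ se_1-s^2k,\ l+te_2+t^2k\big)$$

over $(s,t)=(s_i,s_j)$, with weights $\lambda_i\lambda_j$. The weights annihilate every monomial of degree at most two in $s$ or at most two in $t$. Terms with $k$ in both of the first two places, or in both of the last two, vanish. The only surviving terms are

$$-s^3t^3\big(R(e_1,k,k,e_2)+R(k,e_2,e_1,k)\big)=2s^3t^3R(e_1,k,e_2,k).$$

So the weighted sum is $72\,R(e_1,k,e_2,k)$, and (6) becomes

$$\sigma_\varepsilon(a_n,b_n)=-24\,\varepsilon^2R(e_1,k,e_2,k)+O(\varepsilon^3).$$

This is positive for small $\varepsilon>0$. Hence $\varepsilon a_n\prec\varepsilon b_n$, and we have instances of $\Pi_n$ arbitrarily near $o$. ∎

Let $\mathit{flat}_n:=\neg\phi_{\Pi_n}$.

**Theorem 4.4.** *Let $M$ be a strongly causal spacetime of dimension $n\ge4$. Then $\mathit{flat}_n$ is valid on $(M,<)$ if and only if $M$ is conformally flat.*

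*Proof.* Suppose $M$ is conformally flat, and let $o\in M$. Take a conformal chart at $o$ that preserves time orientation and has an open Minkowski diamond $I^+(x)\cap I^-(y)$ as its image. Inside its domain, take a neighbourhood $V$ of $o$ that is causally convex in $M$.

On $V$, the relations $<$ and $\prec$ agree with those of Minkowski spacetime. For a causal curve of $M$ between points of $V$ stays in $V$, and a Minkowski causal curve between their images stays in the diamond. By Lemma 4.1, $V$ contains no instance of $\Pi_n$. As $o$ was arbitrary, Theorem 3.1(a) shows that $\phi_{\Pi_n}$ is unsatisfiable.

Suppose $M$ is not conformally flat. Since $n\ge4$, the open set on which the Weyl tensor is nonzero is not empty. By Lemma 4.3, each of its nonempty open subsets contains an instance of $\Pi_n$. By Theorem 3.1(b), $\phi_{\Pi_n}$ is satisfiable. ∎

For example, $\mathit{flat}_4$ is valid on four-dimensional Minkowski, de Sitter and Robertson–Walker spacetimes, and fails on the Schwarzschild exterior of any positive mass. In a vacuum spacetime with zero cosmological constant, the Weyl tensor is the whole curvature tensor. So among strongly causal $n$-dimensional spacetimes of that kind, $\mathit{flat}_n$ is valid on exactly the flat ones.

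**Corollary 4.5.** *Let $n\ge4$. If $M$ is a strongly causal spacetime and $(M,<)$ has the same temporal validities as $(\mathbb R^n,<)$, then $M$ is $n$-dimensional and conformally flat.*

*Proof.* Let $d\ge3$. The formula $\mathit{event}(p)$ built with $d$ rays is satisfiable in every strongly causal spacetime of dimension $d$, by Lemma 3.5. It is satisfiable in none of lower dimension, by III and Lemma 3.2(3). So $M$ has dimension $n$, and Theorem 4.4 applies. ∎

## 5 Open problems

1. Is conformal flatness temporally definable when accessibility is $\le$, $\prec$ or $\preceq$? Our names for events use both irreflexivity and the accessibility of points along a light ray.

2. In three dimensions the Weyl tensor always vanishes, and the obstruction to conformal flatness is the Cotton tensor. Theorem 3.1 still applies there. Find a configuration that detects the Cotton tensor.

3. Corollary 4.5 determines only the local geometry. For $n\geq 4$, must a globally hyperbolic spacetime with the same temporal validities as $(\mathbb R^n,<)$ be isomorphic to it as a frame? A first test case is an open diamond in Minkowski spacetime.
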